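# The Exploration Rate of Optimization as Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The EST strategy of Wang, Zhou and Jegelka replaces the tradeoff parameter of GP-UCB by an estimate of the maximum of the objective, and so selects such a parameter implicitly. We determine which one. The implicit parameter $\nu_t$ satisfies $\limsup_t \nu_t/\sqrt{\log t}=1$ almost surely, on finite domains with any nondegenerate prior and on cubes of any dimension with a Gaussian or Matérn kernel. Our analysis gives regret bounds for EST that need no assumption on the estimate. It also shows that EST explores exactly half as much as the Lai–Robbins bound requires. On a finite domain its regret is almost surely logarithmic, yet its expected regret is $T^{1/2+o(1)}$ for every function with a unique maximizer, and its Bayesian regret is $\Theta(\sqrt{T\log T})$. The cause is the squared loss behind the posterior mean. Estimating the maximum under the loss $|\cdot|^{p+1}$ gives the rate $\sqrt{p\log t}$, and the cubic loss, alone in this family, attains the Lai–Robbins bound.

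## 1 Introduction

Strategies for optimizing an expensive function with a Gaussian Process (GP) model must decide how much to explore. GP-UCB [14] leaves this decision to a parameter, whose theoretical value depends on the domain and is often too large in practice. Wang, Zhou and Jegelka [18] proposed EST, which estimates the maximum of the function and evaluates the point most likely to reach that value. They showed that EST is GP-UCB with a data-dependent parameter $\nu_t$.

This leaves open what the automatic tuning actually does. The parameter is computed from the posterior alone, with no reference to the round. It could stay bounded, grow too fast, or depend on the kernel and the dimension.

In this paper, we show that it follows one law. The posterior mean of the maximum balances two risks. The maximum may lie above the estimate, at a poorly explored point, which contributes about $e^{-\nu_t^2/2}$. Or it may lie below the estimate, by the estimation error $t^{-1/2}$ at the best point. Equating the two suggests $\nu_t^2\approx\log t$. We prove that this is the exact upper envelope, whatever the noise level, dimension or smoothness.

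The classical bandit rate is $2\log t$, and the missing factor matters. On finite domains, EST has half the Lai–Robbins regret on a typical run and pays for it with rare, long failures. Changing the loss under which the maximum is estimated from squared to cubic makes the strategy asymptotically optimal.

**Related work.** Takeno et al. [15] note that the hypothesis behind the regret bound for EST is not guaranteed. They analyze a randomized relative from [17], whose target is a posterior *sample* of the maximum. To our knowledge, no unconditional bound was available for EST itself.

Zheng [19] studies the expected supremum of the standardized posterior. Its worst-case order over designs is $\sqrt{\log\log t}$ for the Gaussian kernel and $\sqrt{\log t}$ for Matérn kernels. The latter is too large to identify our constant, and we show that it is $o(\sqrt{\log t})$ on the designs EST produces. For this we localize the information gain near the optimum, an idea used in [8, 16, 19] to obtain regret near $\sqrt T$ for other strategies, with Gaussian kernels or Matérn smoothness above 2.

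For independent arms, Ryzhov [13] derives the sampling rates of expected improvement from a similar comparison of Gaussian tails. Strategies based on the entropy of the maximum were argued to reach the Lai–Robbins bound in [12]. This was proved in [3] for an analytic approximation with independent flat priors. Our finite-domain results allow any nondegenerate correlated prior.

### 1.1 Background and Notation

Let $f\sim GP(0,k)$ on $\mathfrak X$ with $k(x,x)=1$. In round $t$ we observe $y_t=f(x_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. We consider two settings.

- **(F)** $\mathfrak X$ has $K\ge2$ points and the kernel matrix is invertible.
- **(C)** $\mathfrak X=[0,1]^d$, and $k$ is a Gaussian kernel or a Matérn kernel of any smoothness $\xi>0$.

We write $\mu_t,\sigma_t,\mathbb E_t,\Pr_t$ for posterior quantities *before* round $t$. Let $M=\max f$, $\tilde r_t=M-f(x_t)$ and $R_T=\sum_{t\le T}\tilde r_t$. Let $s_t=\sigma_t(x_t)$ and $\Gamma_T=\sum_{t\le T}s_t^2$. By [14], $\Gamma_T\le C_\sigma\gamma_T$, where $C_\sigma=2/\log(1+\sigma^{-2})$ and $\gamma_T$ is the maximum information gain. For the Gaussian kernel, $\gamma_T=O(\log^{d+1}T)$.

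For every nonzero $h$ in the reproducing kernel Hilbert space (RKHS) of $k$, the Cauchy–Schwarz inequality in feature space gives
$$\sigma_t^2(x)\ \ge\ \frac{h(x)^2}{\|h\|_k^2+\sigma^{-2}\sum_{\tau<t}h(x_\tau)^2}.\tag{1}$$
With $h=k(x,\cdot)$, this yields $(1+t/\sigma^2)^{-1}\le\sigma_t^2(x)\le1$.

Fix $p>0$ and let $\psi(z)=\mathbb E(Z-z)_+^p$ for a standard normal $Z$ with density $\phi$. For $z\ge0$,
$$\psi(z)=\phi(z)\int_0^\infty v^pe^{-zv-v^2/2}\,dv\asymp(1+z)^{-p-1}e^{-z^2/2},\qquad \psi(-z)\le C(1+z)^p.\tag{2}$$
Positive constants $c,C$ may change between lines and depend on $p,k,\sigma,\mathfrak X$. We use the Borell–TIS inequality and Dudley's entropy bound as in [1].

### 1.2 The existing guarantee for EST

Theorem 3.1 of [18] bounds the expected regret by $\max_{t\le T}\nu_t\cdot\sqrt{C_\sigma T\gamma_T}$, provided that the estimate $\hat m_t$ is at least $M$ in every round. The factor $\max_t\nu_t$ is not bounded there. The hypothesis also fails with positive probability, since $\hat m_1$ is a constant and $M$ is unbounded. Corollary 3.5 of [18] gives the weaker relation $\hat m_t\ge\mathbb E_tM$, when all posterior covariances are nonnegative. We will use neither assumption.

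## 2 Estimation under a general loss

In round $t$, let $g$ be a Gaussian process with marginals $\mathcal N(\mu_t(x),\sigma_t^2(x))$, and let $Y=\max g$. In the *exact* version, $g$ is $f$ under the posterior. In the *mean-field* version of [18], the values of $g$ are independent. Our results cover both versions in (F), and the exact version in (C).

The strategy $\mathrm{EST}_p$ computes
$$\hat m_t=\arg\min_m\mathbb E_t|Y-m|^{p+1},\qquad z_t(x)=\frac{\hat m_t-\mu_t(x)}{\sigma_t(x)},\qquad x_t\in\arg\min_xz_t(x),$$
with a fixed measurable rule for ties. EST is the case $p=1$. Put $\nu_t=z_t(x_t)$. Then $\mu_t+\nu_t\sigma_t\le\hat m_t$ with equality at $x_t$, so $x_t$ is the choice of GP-UCB with parameter $\nu_t$ [18, Lemma 2.1].

The first-order condition for $\hat m_t$ is
$$D_t:=\mathbb E_t(Y-\hat m_t)_+^p=\mathbb E_t(\hat m_t-Y)_+^p.\tag{3}$$
Our results come from bounding the two sides of (3). Let $W_t=\max_x(g(x)-\mu_t(x))/\sigma_t(x)$ and $w_t=\mathbb E_tW_t$.

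**Lemma 2.1.** *For every history, $\nu_t\ge0$, and for all $x$,*
$$\sigma_t(x)^p\,\psi(z_t(x))\le D_t\le s_t^p\,\psi(-\nu_t),\tag{4}$$
$$(\min\sigma_t)^p\,\mathbb E_t(\nu_t-W_t)_+^p\le D_t\le(\max\sigma_t)^p\,\mathbb E_t(W_t-\nu_t)_+^p.\tag{5}$$

*Proof.* For (4), use $Y\ge g(x)$ in the first expression of (3), and $Y\ge g(x_t)$ in the second. Taking $x=x_t$ gives $\psi(\nu_t)\le\psi(-\nu_t)$, so $\nu_t\ge0$. For (5), note that $g(x)-\hat m_t\le\sigma_t(x)(W_t-\nu_t)$ for every $x$, and distinguish the two signs of $W_t-\nu_t$. ∎

### 2.1 The implicit parameter of GP-UCB

We begin with a bound that holds in every round.

**Proposition 2.2.** *There is a constant $c_p$ depending only on $p$, with $c_1<5$, such that for every history*
$$\nu_t\le\sqrt{p\log(1+t/\sigma^2)}+w_t+c_p.$$

*Proof.* Let $I_p=\int_0^\infty pv^{p-1}e^{-v^2/2}dv$ and $c_p=2+(2I_p)^{1/p}$. We may assume that $u=\nu_t-w_t\ge c_p$. By Borell–TIS, $\Pr_t[W_t>w_t+v]\le e^{-v^2/2}$ for $v\ge0$. Hence
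$$\mathbb E_t(W_t-\nu_t)_+^p\le I_pe^{-u^2/2},\qquad \mathbb E_t(\nu_t-W_t)_+^p\ge\tfrac12(u-2)^p\ge I_p.$$
Now (5) gives $u^2\le2p\log(\max\sigma_t/\min\sigma_t)\le p\log(1+t/\sigma^2)$. ∎

In (F) we have $w_t\le\sqrt{2\log K}$. Our first main result says that the leading term is exact in both settings.

**Theorem 2.3.** *In (F) and in (C), for every $p>0$, $\mathrm{EST}_p$ satisfies*
$$\limsup_{t\to\infty}\frac{\nu_t^2}{\log t}=p\qquad\text{almost surely.}$$

In (F) this follows from Theorem 3.3(a) below. For (C) we need three lemmas, proved in the supplement. We write $Q$ for a closed dyadic subcube of $\mathfrak X$, $r$ for its side, and $3Q$ for the concentric cube of side $3r$. A point lies in at most $4^d$ cubes $3Q$ of a given side. For a Matérn kernel, call $Q$ *heavy* in round $t$ if more than $r^{-2\xi}$ of $x_1,\dots,x_{t-1}$ lie in $3Q$. Let $H_t$ be the number of heavy cubes.

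**Lemma 2.4.** *Uniformly over histories, $w_t=O(\sqrt{\log\log t})$ for the Gaussian kernel. For Matérn kernels, $w_t\le C+\sqrt{2\log(1+2^dH_t)}=O(\sqrt{\log t})$.*

The two worst-case orders are due to Zheng [19, Theorem 3.2]. What we add is the bound in terms of $H_t$. The next lemma replaces the hypothesis $\hat m_t\ge M$: a query with small variance certifies the estimate in that round and in all later ones.

**Lemma 2.5.** *Almost surely there is a finite $L\ge1$ such that, with $\Lambda_t=L(\log 3t)^{1/2+2/p}$, for all $t$,*
$$|M-\hat m_t|+D_t^{1/p}\le\Lambda_t\min_{\tau\le t}s_\tau\qquad\text{and}\qquad\tilde r_t\le\Lambda_ts_t.$$

**Lemma 2.6.** *Let $k$ be a Matérn kernel and $\eta>0$. There is an integrable random variable $L_\eta$ such that, for all $\Lambda\ge1$, all $r$ and all $T$:*

*(a) the set $\{f\ge M-\Lambda r^\xi\}$ meets at most $L_\eta\Lambda^{d/\xi}r^{-\eta}$ dyadic cubes of side $r$;*

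*(b) $\sum_{t\le T}s_t^2\,\mathbb 1\{\tilde r_t\le\Lambda s_t\}\le L_\eta\Lambda^{d/\xi}T^{\eta/(2\xi)}\log^2(3T)$.*

*Proof (Thm. 2.3 in setting (C)).* All statements below hold almost surely. First,
$$\Gamma_T=T^{o(1)}.\tag{6}$$
For the Gaussian kernel this follows from the bound on $\gamma_T$. For Matérn kernels, combine Lemma 2.5 with Lemma 2.6(b) at $\Lambda=\Lambda_T$, and let $\eta\to0$.

*Upper bound.* By Proposition 2.2 and Lemma 2.4, it suffices to show that $H_T\le T^{o(1)}$ for Matérn kernels. A heavy cube has $r^{2\xi}>1/T$, which leaves $O(\log T)$ sides. Fix one of them.

A query with $s_t\le r^\xi$ has $\tilde r_t\le\Lambda_Tr^\xi$. By Lemma 2.6(a), at most $T^{o(1)}$ cubes $Q$ have such a query in $3Q$, uniformly over these sides. For any other heavy cube, $3Q$ contains more than $r^{-2\xi}$ queries with $s_t>r^\xi$, and they contribute more than 1 to $\Gamma_T$. There are at most $4^d\Gamma_T$ such cubes, so (6) gives the claim.

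*Lower bound.* By (6), $\min_{\tau\le t}s_\tau\le t^{-1/2+o(1)}$. Lemma 2.5 then gives
$$D_t\le t^{-p/2+o(1)},\qquad\hat m_t\to M.\tag{7}$$
Suppose that $\nu_t^2\le(1-6\eta)p\log t$ for some $\eta>0$ and all large $t$. By (2), (4) and (7), $s_t^p\le D_t/\psi(\nu_t)\le t^{-3\eta p+o(1)}$. Thus $\tilde r_t\le t^{-\eta}$ eventually.

We claim that some $h$ in the RKHS, not identically zero on $\mathfrak X$, then has $\sum_th(x_t)^2<\infty$.

- For a Matérn kernel, $f$ is continuous and not constant, so some open ball is queried only finitely often. Take a smooth bump supported in it.
- For the Gaussian kernel with length scale $\ell$, $f$ is real analytic. It has a unique maximizer $x^*$, as does every continuous GP on a compact set with $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$ [9, Lemma 2.6]. The Łojasiewicz inequality [4, Theorem 6.4] gives $|x-x^*|^\theta\le L'(M-f(x))$ on $\mathfrak X$, with $\theta,L'>0$ depending on $f$. Take $h(x)=|x-x^*|^{2n}e^{-|x|^2/(2\ell^2)}$ with an integer $n>\theta/(4\eta)$.

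By (1), there is a rational point $x_0$ with $\inf_t\sigma_t(x_0)>0$. The martingales $\mu_t(x)$ converge at all rational points, so $z_t(x_0)$ is bounded. By (4), $\inf_tD_t>0$, which contradicts (7). ∎

## 3 Regret Bounds

We first bound the Bayesian regret, and then determine the regret on finite domains. Let
$$\bar\nu_T=\sqrt{p\log(1+T/\sigma^2)}+\bar w_T+c_p,$$
where $\bar w_T=\sqrt{2\log K}$ in (F), and $\bar w_T$ is the supremum of $w_t$ over $t\le T$ and all histories in (C). In both cases $\bar\nu_T=O(\sqrt{\log T})$.

**Theorem 3.1.** *For $p\ge1$, in (F) and in (C),*
$$\mathbb ER_T\le5\bar\nu_T\,\mathbb E\sum_{t\le T}s_t\le5\bar\nu_T\sqrt{C_\sigma T\gamma_T}.$$
*For exact EST the factor 5 can be dropped.*

*Proof.* We have $\mathbb E_t\tilde r_t=\mathbb E_tM-\hat m_t+\nu_ts_t$, which equals $\nu_ts_t$ for exact EST.

For the mean-field version we use a correlation gap argument in the spirit of [2]. With $q=\sum_x\Pr_t[f(x)>y]$,
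$$\Pr\nolimits_t[M>y]\le\min(1,q)\le2(1-e^{-q})\le2\Pr\nolimits_t[Y>y].$$
Hence $\mathbb E_t(M-\hat m_t)_+^p\le2D_t$ in both versions. By (4), Minkowski's inequality and $\psi(0)\le I_p\le c_p^p$, we have $D_t^{1/p}\le(\nu_t+c_p)s_t$. Jensen's inequality and Proposition 2.2 now give
$$\mathbb E_t\tilde r_t\le(3\nu_t+2c_p)s_t\le5\bar\nu_Ts_t.\tag{8}$$
Sum over $t$ and apply Cauchy–Schwarz. ∎

**Corollary 3.2.** *In (C), $R_T\le T^{1/2+o(1)}$ almost surely for every $p>0$, and $\mathbb ER_T\le T^{1/2+o(1)}$ for $p\ge1$.*

*Proof.* Lemma 2.5 gives $R_T\le\Lambda_T\sqrt{T\Gamma_T}$, so (6) proves the first claim. For the second it suffices to show $\mathbb E\Gamma_T=T^{o(1)}$, which is clear for the Gaussian kernel. By (8) and Markov's inequality, $\Pr_t[\tilde r_t\le10\bar\nu_Ts_t]\ge\frac12$. So for Matérn kernels, $\mathbb E\Gamma_T$ is at most twice the expectation of the sum in Lemma 2.6(b) with $\Lambda=10\bar\nu_T$. ∎

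For the rest of this section we work in (F). We write $\Pr_f,\mathbb E_f$ when the data come from a fixed $f\in\mathbb R^K$, and let constants depend on $f$. The strategy still computes with its GP model. Lemma 2.1 and Proposition 2.2 hold for every history, so they remain valid.

Let $\Delta_x=M-f(x)$, let $N_t(x)$ count the evaluations of $x$ before round $t$, and put
$$\kappa(f)=\sum_{x:\Delta_x>0}\frac{2\sigma^2}{\Delta_x}.$$
Lai and Robbins [10] proved that any strategy with $\mathbb E_fR_T=o(T^\alpha)$ for all $f$ and all $\alpha>0$ has $\liminf_T\mathbb E_fR_T/\log T\ge\kappa(f)$.

**Theorem 3.3.** *In (F), for every nonconstant $f$, $\mathrm{EST}_p$ satisfies the following.*

*(a) Almost surely, $\max_{t\le T}\nu_t\sim\sqrt{p\log T}$, and $N_T(x)\sim p\sigma^2\log T/\Delta_x^2$ whenever $\Delta_x>0$. Thus $R_T\sim\frac p2\kappa(f)\log T$.*

*(b) If $p\ge2$, then $\mathbb E_fR_T\sim\frac p2\kappa(f)\log T$.*

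*(c) If $p<2$ and $f$ has a unique maximizer, then $\mathbb E_fR_T=T^{1-p/2+o(1)}$.*

*In particular, $\mathrm{EST}_p$ attains the Lai–Robbins bound if and only if $p=2$.*

Dividing all values by $\sigma$ changes neither $x_t$ nor $\nu_t$, so in the proofs we take unit noise variance. Let $A$ be the resulting prior precision matrix, with $aI\preceq A\preceq bI$ and $a>0$. Let $S_t(x)$ be the sum of the noise terms at $x$ before round $t$, and define
$$B_T^2=f^\top Af+\max_{t\le T}\sum_{x:N_t(x)>0}\frac{S_t(x)^2}{N_t(x)}.$$
The following two lemmas are proved in the supplement.

**Lemma 3.4.** *For all $x$ and $t$,*
$$(N_t(x)+b)^{-1}\le\sigma_t^2(x)\le(N_t(x)+a)^{-1},\qquad|\mu_t(x)-f(x)|\le B_t\sigma_t(x).$$
*For $u\ge1$, $\Pr_f[B_T^2\ge u]\le C(u\log 3T)^Ke^{-u/2}$. Consequently $B_T^2=O(\log\log T)$ almost surely and in expectation.*

**Lemma 3.5.** *There is $c>0$ such that, for all $t$ beyond a deterministic threshold, $B_t^2\le p\log t+c\sqrt{\log t}$ implies $\hat m_t\ge M-t^{-1/3}$.*

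The term $c\sqrt{\log t}$ is what settles the critical case $p=2$.

*Proof (Thm. 3.3).* By the two lemmas, $\hat m_t\ge M-t^{-1/3}$ eventually almost surely, and
$$\Pr\nolimits_f[\hat m_t<M-t^{-1/3}]=O\big(t^{-p/2}\log^{-2}t\big).\tag{9}$$
Fix a suboptimal $x$ and $\varepsilon\in(0,\Delta_x)$. If $x_t=x$ and $\hat m_t\ge M-\varepsilon$, then
$$\Delta_x-\varepsilon\le\hat m_t-f(x)\le(\nu_t+B_t)\sigma_t(x).$$
Since $\sigma_t^{-2}(x)\ge N_t(x)$, it follows that
$$N_{T+1}(x)\le1+\frac{(\bar\nu_T+B_T)^2}{(\Delta_x-\varepsilon)^2}+\#\{t\le T:\hat m_t<M-\varepsilon\}.\tag{10}$$
Here $\bar\nu_T=\sqrt{p\log T}+O(1)$. The last term is almost surely bounded. By (9), its expectation is $O(1)$ for $p\ge2$ and $O(T^{1-p/2})$ for $p<2$. Letting $\varepsilon\to0$ gives all the upper bounds.

For the lower bounds in (a), let $t\le T$ be the last round in which a most frequently evaluated point is chosen. Then $N_t(x_t)\ge T/K-1$, so $s_t=O(T^{-1/2})$ and $\hat m_t\le M+(\nu_t+B_t)s_t=M+o(1)$. For suboptimal $x$, (10) gives $1/\sigma_t(x)=O(\sqrt{\log T})$. By (2) and (4), $z_t(x)^2\ge(p-o(1))\log T$. On the other hand,
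$$z_t(x)\le(\Delta_x+o(1))\sqrt{N_t(x)+b}+B_T.$$
This proves the asymptotics of $N_T(x)$. In the last round $t<T$ with $x_t=x$, we then have
$$\nu_t=z_t(x)\ge(\Delta_x-o(1))\sqrt{N_T(x)-1}-B_T=(1-o(1))\sqrt{p\log T}.$$
This completes (a). The lower bound in (b) follows by Fatou's lemma.

For (c) we use a change of measure, as in [10, 7]. Let $x^*$ be the maximizer and $\Delta$ the smallest positive gap. Obtain $f'$ from $f$ by lowering the value at $x^*$ by $\theta>\Delta$. Let $N=N_{T+1}(x^*)$, and let $S$ be the corresponding noise sum under $f'$. The likelihood ratio of the first $T$ rounds is
$$d\Pr\nolimits_f/d\Pr\nolimits_{f'}=\exp(\theta S-\theta^2N/2).$$
Under $f'$, part (a) and Lemma 3.4 give $N\sim p\log T/(\theta-\Delta)^2$ and $S=o(\log T)$ almost surely. Given $\eta>0$, take $\theta$ large. With $\Pr_{f'}$-probability tending to one, $N\le T/2$ and the ratio exceeds $T^{-p/2-\eta}$. Hence $\mathbb E_fR_T\ge(\Delta/2-o(1))\,T^{1-p/2-\eta}$. ∎

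Averaging over the prior, we can identify the logarithmic factor for EST as well.

**Theorem 3.6.** *In (F), both versions of EST have $\mathbb ER_T=\Theta(\sqrt{T\log T})$.*

The proof is in the supplement. It shows that the first inequality of Theorem 3.1 has the right order in $T$, so the growing factor $\max_t\nu_t$ in the bound of [18] reflects a real cost.

## 4 Discussion

**Choosing the loss.** By Theorem 3.3(a), EST evaluates each suboptimal point half as often as an asymptotically optimal strategy does. This is consistent with the low cumulative regret reported in [18], since the runs that dominate the expectation are rare. On the cube, Corollary 3.2 gives the same exponent $1/2$ for all $p\ge1$. On finite domains, the cubic loss lowers the expected regret from polynomial to optimal.

**Computing the estimate.** In the mean-field version, let $F(y)=\prod_x\Phi((y-\mu_t(x))/\sigma_t(x))$, where $\Phi$ is the standard normal distribution function. The cubic-loss estimate is the unique root of
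$$\int_m^\infty(y-m)(1-F(y))\,dy=\int_{-\infty}^m(m-y)F(y)\,dy.$$
It can be found by bisection, using the function that EST already integrates. The strategy remains deterministic and needs no schedule, horizon or confidence level.

**Scope.** The constant $p$ is asymptotic, and at short horizons the term $w_t$ in Proposition 2.2 may dominate. On the cube we identify only the limit superior. We assume a fixed kernel and positive noise, and do not cover the noiseless simplification or the Laplace approximation in [18].

## 5 Conclusion

We determined the tradeoff parameter that results from estimating the maximum. Its envelope is $\sqrt{p\log t}$ under the loss $|\cdot|^{p+1}$, on finite domains and on cubes with the standard kernels. This gives EST unconditional regret bounds, shows that it falls a factor of two short of the Lai–Robbins exploration rate, and identifies the cubic loss as the one that closes the gap.

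# Supplement

## A Proofs

### A.1 Proofs from Section 2

We first record two standard properties of a Matérn process, valid for every dyadic cube $Q$.

**(M1)** *There is $h_Q$ with $0\le h_Q\le2r^\xi$, equal to $2r^\xi$ on $Q$ and to zero outside $3Q$, such that $\|h_Q\|_k\le C$.*

Translate and rescale a fixed smooth bump $\chi$. The RKHS on $\mathbb R^d$ is the Sobolev space $H^{\xi+d/2}$, so
$$\|h_Q\|_k^2\le C\int(r^2+|\omega|^2)^{\xi+d/2}|\hat\chi(\omega)|^2d\omega\le C.$$

**(M2)** *On $Q$ we can write $f=P+\rho$, where $P$ and $\rho$ are centered and jointly Gaussian with $f$, $P$ is a polynomial of degree at most $n=\lceil\xi\rceil$, and $\mathbb E\sup_Q|\rho|\le Cr^\xi$.*

Write $Q=x_0+r[0,1]^d$. In the spectral representation of $u\mapsto r^{-\xi}f(x_0+ru)$, the spectral density is at most $C|\omega|^{-2\xi-d}$. Define the polynomial by keeping the frequencies $|\omega|\le1$ and replacing $e^{i\omega\cdot u}$ by its Taylor polynomial of degree $n$.

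For $|\omega|\le1$, the Taylor error and its gradient in $u$ are $O(|\omega|^{n+1})$. For $|\omega|>1$, use $|e^{i\omega\cdot u}-e^{i\omega\cdot u'}|^2\le4(|\omega||u-u'|)^\alpha$ with $\alpha=\min(\xi,1)$. Integrating, the rescaled remainder has variance at most $C$ and increments of variance at most $C|u-u'|^\alpha$. Dudley's bound gives (M2).

**Proof of Lemma 2.4.** The posterior law of $f-\mu_t$ depends only on the queried points, so we treat them as fixed. Suppose that on a cube $Q$ we have a centered Gaussian decomposition $f=\varphi P+\rho$, where $\varphi$ is a fixed positive continuous function and $P$ is a polynomial of degree at most $n$, with $n\ge1$. Suppose also that $\mathbb E\sup_Q|\rho|\le C\min_Q\sigma_t$. We claim that
$$\mathbb E_t\sup_Q|f-\mu_t|/\sigma_t\le C\sqrt{\log(n+1)}.\tag{11}$$

Subtract posterior means to get $f-\mu_t=\varphi\tilde P+\tilde\rho$. By Jensen's inequality, $\mathbb E\sup_Q|\tilde\rho|\le2\mathbb E\sup_Q|\rho|$. So $\tilde\rho$ contributes $O(1)$ to (11), and $G=\varphi\tilde P/\sigma_t$ has bounded variance on $Q$.

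We bound $G$ by the Fekete point argument of [5]. The power $G^n$ lies in a fixed space of continuous functions of dimension $J\le(n^2+1)^d$. Choose $J$ points $v_i\in Q$ that maximize the absolute determinant of a basis. By Cramer's rule, the Lagrange functions of these points are bounded by 1. Hence $\sup_Q|G|\le J^{1/n}\max_i|G(v_i)|$. Since $J^{1/n}\le3^d$ and $\mathbb E\max_i|G(v_i)|\le C\sqrt{\log2J}$, (11) follows.

For the Gaussian kernel, $f(x)=\varphi(x)\sum_\beta Z_\beta(x/\ell)^\beta/\sqrt{\beta!}$, with $\varphi(x)=e^{-|x|^2/(2\ell^2)}$, multi-indices $\beta$ and independent standard normal $Z_\beta$. The terms of degree above $n$ have expected supremum at most
$$e^{-n}\sum_\beta(e/\ell)^{|\beta|}/\sqrt{\beta!}=Ce^{-n}.$$
Apply (11) with $Q=\mathfrak X$ and $n=\lceil\log3t\rceil$.

For a Matérn kernel, start from $\mathfrak X$ and split cubes as long as they are heavy. This covers $\mathfrak X$ by at most $1+2^dH_t$ cubes that are not heavy. On each of them $\sum_{\tau<t}h_Q(x_\tau)^2\le4$, so (1) and (M1) give $\sigma_t\ge cr^\xi$. By (M2) and (11), the supremum of the standardized process on each cube has mean at most $C$. By Gaussian concentration, each supremum is 1-sub-Gaussian about its mean. The maximal inequality for sub-Gaussian variables gives the stated bound. Finally, heavy cubes have $r^{2\xi}>1/t$, so $H_t\le Ct^{d/(2\xi)}$. ∎

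**Proof of Lemma 2.5.** For $j\ge0$, let $\tau_j$ be the first round with $s_t\le2^{-j}$, and define
$$X_j=\mathbb 1\{\tau_j<\infty\}\left(\frac{2^j|M-\hat m_{\tau_j}|}{1+\nu_{\tau_j}}\right)^p.$$
The event $\{\tau_j=t\}$ is determined before $y_t$ is observed. Since $\mathbb E_t|M-\hat m_t|^p=2D_t$, (2) and (4) give $\mathbb EX_j\le C$. Thus $X=\sum_jX_j/(1+j)^2$ is integrable. By the martingale maximal inequality, $L_0=X+\sup_t\mathbb E_tX$ is almost surely finite.

Given $t$, choose $j$ with $2^{-j-1}<\min_{\tau\le t}s_\tau\le2^{-j}$. Then $\tau_j\le t$ and $j\le C\log3t$. Put $m=\hat m_{\tau_j}$ and
$$\delta=\big(L_0(1+j)^2\big)^{1/p}(1+\nu_{\tau_j})\,2^{-j}.$$
By the definition of $L_0$, both $|M-m|^p$ and $\mathbb E_t|M-m|^p$ are at most $\delta^p$.

Using the first expression in (3) if $m\le\hat m_t$, and the second otherwise, we get $D_t\le\mathbb E_t|M-m|^p\le\delta^p$. Therefore
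$$|\hat m_t-m|^p\le2^p\big(\mathbb E_t|M-\hat m_t|^p+\mathbb E_t|M-m|^p\big)\le3(2\delta)^p,$$
and $|M-\hat m_t|\le C\delta$. Proposition 2.2 and Lemma 2.4 give $\nu_{\tau_j}\le C\sqrt{\log3t}$, which proves the first claim.

For the second, write $\tilde r_t=(M-\hat m_t)+\nu_ts_t+(\mu_t(x_t)-f(x_t))$. The last term is $s_t$ times a standard normal variable. By the Borel–Cantelli lemma, it is eventually at most $2s_t\sqrt{\log t}$. Enlarging $L$ finishes the proof. ∎

**Proof of Lemma 2.6.** (a) Let $n_r$ be the count for $\Lambda=1$, and let $\pi_Q$ be the probability that all maximizers of $f$ lie in $3Q$. Summing over cubes of side $r$ gives $\sum_Q\pi_Q\le4^d$.

If $Q$ meets $\{f\ge M-r^\xi\}$, then all maximizers of $f+h_Q$ lie in $3Q$. By the Cameron–Martin formula and Hölder's inequality, this has probability at most $e^{\|h_Q\|_k^2/(2\theta)}\pi_Q^{1-\theta}$ for any $\theta\in(0,1)$. By (M1) and concavity, $\mathbb En_r\le C_\theta r^{-d\theta}$. Taking $\theta<\eta/d$ shows that $L'=\sum_rr^\eta n_r$ is integrable.

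For general $\Lambda$, let $r'$ be the smallest dyadic side with $r'\ge\min(1,\Lambda^{1/\xi}r)$. The set meets at most $n_{r'}\le L'r^{-\eta}$ cubes of side $r'$, and each contains at most $2^d\Lambda^{d/\xi}$ cubes of side $r$.

(b) Consider any $n$ rounds whose queries lie in one cube $Q$, and let $\mathbf K$ be their kernel matrix. Ignoring the other observations only increases variances. So by [14, Lemma 5.3], the sum of $s_t^2$ over these rounds is at most $C\log\det(I+\sigma^{-2}\mathbf K)$.

We split this determinant as in [20]. By (M2), $\mathbf K\preceq2\mathbf K^P+2\mathbf K^\rho$, where $\mathbf K^P$ has bounded rank and trace at most $Cn$, and $\mathbf K^\rho$ has trace at most $Cnr^{2\xi}$. For positive semidefinite $U,V$ we have $\log\det(I+U+V)\le\log\det(I+U)+\operatorname{tr}V$. Hence, for some $C_0\ge1$,
$$\sum s_t^2\le C_0\big(\log(1+n)+nr^{2\xi}\big).\tag{12}$$

Now fix a dyadic $\varepsilon\le1$, and consider the rounds $t\le T$ with $\varepsilon/2<s_t\le\varepsilon$ and $\tilde r_t\le\Lambda s_t$. Only $O(\log3T)$ values occur, all with $\varepsilon\ge cT^{-1/2}$. Let $r$ be the largest dyadic side with $C_0r^{2\xi}\le\varepsilon^2/8$, so that $r^\xi\ge c\varepsilon$. By (a), these queries lie in at most $C_\eta L'\Lambda^{d/\xi}T^{\eta/(2\xi)}$ cubes of side $r$. If one cube contains $n$ of them, (12) gives $n\varepsilon^2\le8C_0\log(1+T)$. Sum over the cubes and over $\varepsilon$, and let $L_\eta$ be a large multiple of $L'$. ∎

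### A.2 Proofs from Section 3

**Proof of Lemma 3.4.** Regard $N_t$ as a diagonal matrix. The posterior covariance is $\Sigma_t=(A+N_t)^{-1}$, which gives the variance bounds. The posterior mean solves
$$(A+N_t)\mu_t=N_tf+S_t.\tag{13}$$
With $v=\Sigma_te_x$, we get $\mu_t(x)-f(x)=v^\top S_t-v^\top Af$. By Cauchy–Schwarz, its absolute value is at most $B_t(v^\top N_tv+v^\top Av)^{1/2}=B_t\sigma_t(x)$.

For the tail bound we combine the method of mixtures [6] with peeling [11]. For any fixed $\lambda_x>0$, the product
$$\prod_x\Big(1+\frac{N_t(x)}{\lambda_x}\Big)^{-1/2}\exp\Big(\frac{S_t(x)^2}{2(N_t(x)+\lambda_x)}\Big)$$
is a nonnegative martingale with mean one, being a Gaussian mixture of exponential martingales.

Suppose that $B_T^2\ge u$, with the maximum attained at $t$. Take $j_x$ with $2^{j_x}\le\max(1,N_t(x))<2^{j_x+1}$, and set $\lambda_x=2^{j_x}/u$. Then $N_t(x)/\lambda_x\le2u$, and $N_t(x)+\lambda_x\le(1+1/u)N_t(x)$ when $N_t(x)>0$. So this martingale reaches $(1+2u)^{-K/2}e^{(u-f^\top Af-1)/2}$. Apply the maximal inequality to each of the at most $(1+\log_2T)^K$ choices of $(j_x)$.

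The last claim follows by integrating the tail bound, and by Borel–Cantelli along $T=2^i$. ∎

**Proof of Lemma 3.5.** Let $2\delta$ be the smallest positive gap and $c=\delta\sqrt{ap}$. Assume the bound on $B_t$, and let $t$ be large. Put $n=\lfloor(t-2)/K\rfloor$. Let $\tau\le Kn+1<t$ be the first round in which some point is evaluated for the $(n+1)$st time. Then $s_\tau\le n^{-1/2}$.

If $x_\tau$ is a maximizer, then $\hat m_t\ge\mu_t(x_\tau)\ge M-B_t/\sqrt n\ge M-t^{-1/3}$, as required.

Otherwise, $\hat m_\tau\le f(x_\tau)+(B_t+\nu_\tau)/\sqrt n\le M-\delta$. For a maximizer $x^*$, put $z=z_\tau(x^*)\ge0$ and $v=1/\sigma_\tau(x^*)\ge\sqrt a$. Since $\mu_\tau(x^*)\ge M-B_t/v$, we have
$$z+\delta v\le B_t.$$
In particular, $z$ and $v$ are $O(\sqrt{\log t})$. By (4), $\psi(z)\le v^pn^{-p/2}\psi(-\nu_\tau)$, so (2) gives $z^2\ge p\log t-O(\log\log t)$. Hence
$$B_t^2\ge(z+\delta\sqrt a)^2\ge p\log t+(2c-o(1))\sqrt{\log t}.$$
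This contradicts the assumption. All the error terms are deterministic. ∎

**Proof of Theorem 3.6.** By Lemma 3.4, $\sum_{t\le T}s_t\le K/\sqrt a+2\sqrt{KT}$. Theorem 3.1 then gives the upper bound.

For the lower bound, let $G_t$ be the posterior expected maximum minus $\max\mu_t$. It is a nonnegative function of the data, and $\mathbb E\tilde r_t\ge\mathbb EG_t$ under the prior. By Fatou's lemma and summation over $t$, it suffices to show that
$$\liminf_{T\to\infty}\sqrt{T/\log T}\;\mathbb E_fG_T>0\tag{14}$$
for every $f$ with a unique maximizer $x^*$.

Fix such an $f$ and a point $x\ne x^*$. Let $U_n$ be the sum of $M-y$ over the first $n$ observations at $x$. This is a random walk with $\mathcal N(\Delta_x,1)$ steps. Put $V_n=U_n/\sqrt n$ and $u_t=\sqrt{\log t-4\log\log t}$. Unless a probability is stated, the estimates below hold almost surely for all large $t$, with deterministic constants.

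*Reduction to the random walk.* By Theorem 3.3(a) and Lemmas 3.4 and 3.5, we have $\mu_t\to f$, $\hat m_t\ge M-t^{-1/3}$, and
$$\sigma_t(x)\asymp\max\sigma_t\asymp1/u_t,\qquad|\mu_t(x^*)-M|+\sigma_t(x^*)\le t^{-1/3}.$$
With $n=N_t(x)\asymp u_t^2$, row $x$ of (13) reads $n(M-\mu_t(x))=U_n+(A\mu_t)(x)$. Also $1/\sigma_t(x)=\sqrt n\,(1+O(1/n))$ and $V_n=O(\sqrt n)$. Hence
$$\frac{M-\mu_t(x)}{\sigma_t(x)}=V_{N_t(x)}+O(1/u_t).\tag{15}$$

*The rounds in which $x$ is evaluated.* If $x_t=x$, then (15) gives $\nu_t\ge V_{N_t(x)}-C/u_t$. Since $V_{N_t(x)}\sim u_t$, Proposition 2.2 shows that $\nu_t\sim u_t$ along these rounds. By (5), Jensen's inequality and a union bound,
$$(\min\sigma_t)(\nu_t-w_t)\le K(\max\sigma_t)\,\psi(\nu_t).$$
Thus $\psi(\nu_t)\ge cu_t^2/\sqrt t$, and (2) gives $\nu_t^2\le u_t^2+C$. So in these rounds,
$$V_{N_t(x)}\le v_t:=u_t+C_1/u_t$$
for a constant $C_1$. The sequence $v_t$ eventually increases to infinity. Hence, for all large $T$, we have $V_n\le v_T$ for every $1\le n<N_T(x)$. Therefore either $V_{N_T(x)}\le v_T$, or $N_T(x)$ equals the passage time
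$$n_T=\min\{n\ge1:U_n>v_T\sqrt n\}.$$

*The overshoot.* Condition on $n_T=n$ and on the first $n-1$ steps. The overshoot $U_n-v_T\sqrt n$ is then distributed as $X-\beta$ given $X>\beta$, where $X\sim\mathcal N(\Delta_x,1)$ and $\beta=v_T\sqrt n-U_{n-1}\ge0$. Since the Gaussian tail is log-concave, this law is stochastically dominated by that of $X$ given $X>0$. So the overshoot is at most a constant with probability at least $3/4$. Together with (15), for all large $T$, with probability at least $1/2$ the estimates above hold in round $T$ and
$$(M-\mu_T(x))/\sigma_T(x)\le u_T+C/u_T.$$

On this event, $x^*$ maximizes $\mu_T$. Let $\varsigma=\sigma_T(x)+O(T^{-1/3})$ be the posterior standard deviation of the difference between the values at $x$ and $x^*$. Restricting the maximum to these two points and using (2), we get
$$G_T\ge\varsigma\,\psi\Big(\frac{\mu_T(x^*)-\mu_T(x)}{\varsigma}\Big)\ge\frac c{u_T}\,\psi\Big(u_T+\frac C{u_T}\Big)\ge c\sqrt{\frac{\log T}T}.$$
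This proves (14). ∎
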